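\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\U}{\msf U}
\newcommand{\V}{\msf V}
\newcommand{\W}{\msf W}
\newcommand{\X}{\msf X}
\newcommand{\Y}{\msf Y}
\newcommand{\Z}{\msf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\boldsymbol R}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\dH}{d_{\mathrm H}^2}
\newcommand{\RP}{\mathcal R_{\mathrm{PAM}}}

\begin{document}

\title{On the Fundamental Limits of I.I.D. Signaling and Treating Interference as Noise for the $K$-User Gaussian Broadcast Channel}
\author{Claude}
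\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user scalar Gaussian broadcast channel (GBC) with independent and identically distributed (i.i.d.) signaling, treating interference as noise (TIN), and time sharing. We prove a converse that holds for all input distributions and all ways of mapping the users' independent symbols to the channel input. It shows that the TIN rate region is approximately given by the capacity formula with amplitudes in place of powers. Pulse amplitude modulation (PAM) comes within $5.21$ bits of this explicit region, and no i.i.d. scheme exceeds it by more than $\log_2\log_2(2K)+O(1)$ bits, where both gaps are summed over all users. We also determine the worst-case total gap to the capacity region: it is $\frac12\log_2K+O(1)$ bits, for scalar inputs and for constellations of any fixed dimension. Hence no such scheme has a total gap that is bounded in $K$, and PAM has the smallest possible worst-case gap up to an additive constant.
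\end{abstract}

\begin{IEEEkeywords}
Gaussian broadcast channel, converse, discrete signaling, treating interference as noise.
\end{IEEEkeywords}

\section{Introduction}

A base station that serves many users on one time-frequency resource has to deal with the interference among their signals. For the scalar Gaussian broadcast channel (GBC), superposition coding with successive interference cancellation (SIC) is optimal~\cite{Cover72,Bergmans}, but the strongest of $K$ receivers must then decode $K$ messages. Dirty paper coding, which can be realized with scalar lattices and probabilistic shaping~\cite{Sener}, relieves the receivers at the cost of coupling the users' encoders.

Treating interference as noise (TIN) avoids both burdens. The messages are encoded separately, the coded symbols are combined one at a time, and each receiver decodes only its own codeword. Discrete inputs make this architecture surprisingly effective, as shown for the two-user interference channel in~\cite{Dytso,Qiu21}. For the $K$-user GBC, Shieh and Huang~\cite{Shieh} used the deterministic model of~\cite{ADT} to design a scheme based on pulse amplitude modulation (PAM) with a constant gap to capacity. Qiu \emph{et al.}~\cite{Qiu18} reduced the gap with multi-dimensional lattice partitions. Shao and Qiu~\cite{Shao}, whose paper is our starting point, analyzed PAM directly on the two-user GBC and obtained a constant gap for the entire region. They noted that the rate region of discrete signaling with TIN has not been fully characterized, and left more than two users to future work.

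Two questions remain. First, these gaps are measured per user, and a gap of $\Delta$ per user allows a total loss of $K\Delta$. Can TIN keep the \emph{total} loss bounded as the number of users grows? Second, these works compare particular constellations with the capacity region. They do not tell us whether the remaining loss is due to the constellation or to TIN itself. To our knowledge, no converse is available for this channel that quantifies the loss of TIN over all input distributions.

In this paper, we prove such a converse. With time sharing (TS) allowed, the rate region of i.i.d. signaling and TIN turns out to be close to an explicit region, obtained from the capacity formula by replacing every power with the corresponding amplitude. The approximation holds on every channel to within a total of $\log_2\log_2(2K)+O(1)$ bits, and to within an absolute constant when consecutive noise standard deviations differ by a factor of at least $K$. We deduce that the worst-case total gap to capacity is $\frac12\log_2K+O(1)$ bits. Superposition of uniform PAM attains this gap. Probabilistic shaping, Gray mapping, modulo-lattice operations and constellations of any fixed dimension can improve it by at most a constant.

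\emph{Notations}: Sans serif letters denote random variables. Rates are in nats unless stated otherwise, $x^+=\max\{x,0\}$, and $\boldsymbol e_i$ is the $i$th unit vector. The letter $c$ denotes a positive absolute constant whose value may change between occurrences. For probability densities $r,r'$ with respect to a measure $\pi$, we write $\dH(r,r')=\int(\sqrt r-\sqrt{r'})^2d\pi$.

\section{System Model}

We consider the real $K$-user GBC
\begin{equation}
\Y_k=\X+\sigma_k\Z_k,\qquad k\in\{1,\dots,K\},
\end{equation}
where $\Z_k$ is standard Gaussian, $0<\sigma_1\le\dots\le\sigma_K$, and the average transmit power is at most $P$. Thus user~1 is the strongest user. We let $\SNR_k=P/\sigma_k^2$ and $\sigma_0=0$. For a nonnegative rate vector $\R$, we write $\Sigma_k=\sum_{j\ge k}R_j$.

The capacity region consists of the vectors
\begin{equation}\label{eq:sic}
R_k=\frac12\ln\Big(1+\frac{P_k}{\sigma_k^2+\sum_{j<k}P_j}\Big)
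\end{equation}
with $P_k\ge0$ and $\sum_kP_k\le P$~\cite{Bergmans}. Solving for the powers gives the equivalent form (see, e.g.,~\cite{Tian})
\begin{equation}\label{eq:C}
\mathcal C(P)=\Big\{\R\ge0:\ \sum_{k=1}^K(\sigma_k^2-\sigma_{k-1}^2)(e^{2\Sigma_k}-1)\le P\Big\}.
\end{equation}

An \emph{i.i.d. scheme of dimension $n$} consists of a TS variable $\msf Q$ known to all terminals, symbols $\U_1,\dots,\U_K$ that are independent given $\msf Q$, and a measurable mapping
\[
\X=\varphi(\U_1,\dots,\U_K,\msf Q)\in\mathbb R^n,\qquad \E\|\X\|^2\le nP.
\]
The alphabets are arbitrary standard Borel spaces, and $\X$ occupies $n$ channel uses. As in~\cite{Dytso,Shao}, TIN means that each receiver uses the exact distribution of the interference but not the other users' codebooks. The resulting rates are
\begin{equation}\label{eq:tin}
0\le R_k\le\tfrac1nI(\U_k;\Y_k|\msf Q).
\end{equation}
Let $\mathcal R_n(P)$ be the closure of the set of these rates over all schemes of dimension $n$. Let $\RP(P)$ be defined in the same way under the restriction that $n=1$, $\X=\sum_k\U_k$, and, given $\msf Q$, each $\U_k$ is uniform over a zero-mean PAM constellation (possibly a single point). These regions are compact and convex, and $\RP(P)\subseteq\mathcal R_1(P)\subseteq\mathcal R_n(P)$.

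We repeatedly use the fact that, for independent $\U$ and $\U'$,
\begin{equation}\label{eq:super}
I(\U;\Y)+I(\U';\Y)\le I(\U,\U';\Y).
\end{equation}

\section{Proposed Scheme and the Main Results}

We first describe the PAM scheme used for achievability and then state the results.

\subsection{Proposed Signaling and Bit-Level Analysis}\label{sec:scheme}

As in~\cite{Shieh}, the users share the binary digits of one PAM symbol. Let
\[
d_i=2^{-i}\sqrt{3P},\qquad a_i=\tfrac25\,2^{-i}\sqrt P,
\]
and choose $N\ge1$ with $a_N\le\sigma_1$. The transmitter sends $\X=\sum_{i=1}^Nd_i\msf B_i$, where the $\msf B_i$ are independent and uniform on $\{\pm1\}$. Note that $\E\X^2<P$.

The digits are allocated greedily, in the manner of the power allocation in~\cite{Tse}. Given weights $\boldsymbol\mu\in[0,1]^K$, digit $i$ goes to the smallest $k$ that maximizes $\mu_k(1-\sigma_k/a_i)$. These expressions are affine in $1/a_i$, so every user receives a block of consecutive digits. The sum $\U_k$ of its terms $d_i\msf B_i$ is therefore uniform over a PAM constellation.

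A minimum distance bound would charge a constant loss to every user. The next lemma gives a loss that decays with the size of the digit.

\begin{lemma}\label{lem:digit}
For all $i\le N$ and $k\le K$, $I(\msf B_i;\Y_k)\ge(1-\sigma_k/a_i)^+\ln2$.
\end{lemma}

\begin{proof}
As a function of $\X$, the digit $\msf B_i$ alternates between consecutive cells of the grid $2d_i\mathbb Z$. Let $t(y)$ be the distance from $y$ to this grid, with alternating signs chosen so that $\msf B_it(\X)=|t(\X)|$. The function $t$ is $1$-Lipschitz. Bounding entropy by cross entropy gives
\[
H(\msf B_i|\Y_k)\le\E\ln\big(1+e^{-\msf B_it(\Y_k)/\sigma_k}\big)\le\E e^{-|t(\X)|/\sigma_k}\,\E e^{|\Z_k|}.
\]
If $i<N$, then $|t(\X)|$ is uniform over the midpoints of equal subintervals of $(0,d_i)$. If $i=N$, it equals $d_i$. In both cases, convexity and monotonicity give $\E e^{-|t(\X)|/\sigma_k}\le d_i^{-1}\int_0^{d_i}e^{-x/\sigma_k}dx\le\sigma_k/d_i$. The lemma follows from $\E e^{|\Z_k|}<3$ and $3/d_i\le(\ln2)/a_i$.
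\end{proof}

\subsection{Main Results}

\begin{definition}
The \emph{total gap} by which a region $\mathcal T$ falls short of a region $\mathcal S$ is
\[
\Delta(\mathcal S,\mathcal T)=\sup_{\R\in\mathcal S}\ \inf_{\R'\in\mathcal T}\ \sum_{k=1}^K(R_k-R_k')^+.
\]
\end{definition}

The total gap satisfies the triangle inequality. Removing the squares from~\eqref{eq:C} defines the \emph{amplitude region}
\begin{equation}\label{eq:A}
\mathcal A(P)=\big\{\R\ge0:\ \Phi(\R)\le\sqrt P\big\},\qquad
\Phi(\R)=\sum_{k=1}^K(\sigma_k-\sigma_{k-1})(e^{\Sigma_k}-1).
\end{equation}
We also let $\Delta_0=2+\ln5$ nats, which is less than $5.21$ bits, and
\[
\kappa=\min\Big\{\log_2(2K),\ 1+\sum_{k=1}^{K-1}\frac{\sigma_k}{\sigma_{k+1}}\Big\}.
\]

\begin{theorem}[Rate region]\label{thm:region}
The following hold for all $K$, $\sigma_1,\dots,\sigma_K$, $P$ and $n$.
\begin{itemize}
\item[(a)] $\Delta(\mathcal A(P),\RP(P))\le\Delta_0$.
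\item[(b)] Every $\R\in\mathcal R_n(P)$ satisfies
\begin{equation}\label{eq:converse}
\Phi(\R)\le c\,n^5\kappa\sqrt P.
\end{equation}
Consequently, $\Delta(\mathcal R_n(P),\mathcal A(P))\le\ln\kappa+5\ln n+c$.
\end{itemize}
\end{theorem}

\begin{theorem}[Gap to capacity]\label{thm:gap}
\leavevmode
\begin{itemize}
\item[(a)] For every channel,
\[
\Delta(\mathcal C(P),\RP(P))\le\Delta_0+\ln\min\Big\{\sqrt K,\ \tfrac32+\tfrac12\sqrt{(\ln\SNR_1)^+}\Big\}.
\]
If $\SNR_K\ge1$, then also $\mathcal C(P)\subseteq\RP(cKP)$.
\item[(b)] Let $K\ge2$ and $\sigma_k=K^{k-K-1}\sqrt P$. For all $n\ge1$ and $\gamma\ge1$,
\[
\Delta(\mathcal C(P),\mathcal R_n(\gamma P))\ge\tfrac12\ln(K/\gamma)-5\ln n-c.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Fix the dimension $n$; the implied constants below depend only on $n$.
\begin{itemize}
\item[(i)] The supremum of $\Delta(\mathcal C(P),\mathcal R_n(P))$ over all $K$-user channels is $\frac12\ln K+O(1)$.
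\item[(ii)] Its supremum over all $K$ and all channels with $\SNR_1\le S$ is $(\frac12+o(1))\ln\ln S$ as $S\to\infty$.
\item[(iii)] The least $\gamma\ge1$ such that $\mathcal C(P)\subseteq\mathcal R_n(\gamma P)$ for all $K$-user channels with $\SNR_K\ge1$ is of order $K$. That is, the worst-case power penalty of TIN is $10\log_{10}K+O(1)$ dB.
\end{itemize}
\end{corollary}

\begin{example}
Consider the channel in Theorem~\ref{thm:gap}(b), and let $\epsilon_k=\sigma_ke^{\Sigma_k}/\sqrt P$. Then $\ln(1/\epsilon_k)$ is the amount by which $\Sigma_k$ falls below $\frac12\ln\SNR_k$. SIC achieves every rate vector with $\sum_k\epsilon_k^2\le1$, so all $K$ shortfalls can equal $\frac12\ln K$. For fixed $n$, TIN requires $\sum_k\epsilon_k=O(1)$, so some shortfall is at least $\ln K-O(1)$.
\end{example}

\begin{remark}
Some dependence on $n$ is unavoidable. By Theorem~\ref{thm:gap}(b), a worst-case total gap that is bounded in $K$ requires $n=\Omega(K^{1/10})$. Appendix~B shows that $n=K^4$ suffices. The required constellation dimension is thus polynomial in the number of users.
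\end{remark}

\begin{remark}
We have not optimized $c$ or the exponent of $n$, and the lower bound is informative only for large $K$. By Theorem~\ref{thm:gap}(a), a large gap also requires a very large $\SNR_1$. The term $\ln\kappa$ in Theorem~\ref{thm:region}(b) is at most $\ln2$ when $\sigma_{k+1}\ge K\sigma_k$ for all $k$. We do not know whether it can be removed for all channels.
\end{remark}

\section{Proof of Theorem 1}

\subsection{Achievable Rate Analysis}

Let $\R\in\mathcal A(P)$ and $\boldsymbol\mu\in[0,1]^K$. Define $\alpha_0=0$ and $\alpha_k+\sigma_k=e^{R_k}(\alpha_{k-1}+\sigma_k)$. This sequence is nondecreasing, and unrolling it gives $\alpha_K=\Phi(\R)\le\sqrt P$. Let
\[
f(a)=\max_k\frac{\mu_ka}{a+\sigma_k},\qquad g(a)=\max_k\mu_k\Big(1-\frac{\sigma_k}a\Big)^+.
\]
Both functions are nondecreasing with values in $[0,1]$. At all but finitely many $a$, if $k$ attains the maximum in $f(a)$, then
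\[
f(a)-2af'(a)=\mu_k\frac{a(a-\sigma_k)}{(a+\sigma_k)^2}\le g(a).
\]
Therefore
\[
\boldsymbol\mu\cdot\R=\sum_k\int_{\alpha_{k-1}}^{\alpha_k}\frac{\mu_k\,da}{a+\sigma_k}
\le\int_0^{\sqrt P}f(a)\frac{da}a
\le2+\int_0^{\sqrt P}g(a)\frac{da}a
\le\Delta_0+\int_0^{\sqrt P/5}g(a)\frac{da}a.
\]
Let $\R'$ be the rate vector of the scheme in Section~\ref{sec:scheme}. Note that $a_1=\sqrt P/5$ and that $g(a_i)=0$ for $i>N$. By~\eqref{eq:super} and Lemma~\ref{lem:digit},
\begin{equation}\label{eq:weighted}
\boldsymbol\mu\cdot\R'\ge\ln2\sum_{i\ge1}g(a_i)\ge\int_0^{\sqrt P/5}g(a)\frac{da}a\ge\boldsymbol\mu\cdot\R-\Delta_0.
\end{equation}
Since $\RP(P)$ is compact and convex, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{\R'\in\RP(P)}\sum_k(R_k-R_k')^+=\max_{\boldsymbol\mu\in[0,1]^K}\ \min_{\R'\in\RP(P)}\boldsymbol\mu\cdot(\R-\R').
\end{equation}
The right-hand side is at most $\Delta_0$, which proves part~(a).

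\subsection{Reduction of the Converse to Separated Noise Levels}

Part~(b) rests on the following inequality.

\begin{proposition}\label{prop}
Let $0<s_1<\dots<s_m\le\sqrt P$ satisfy $\rho_k\triangleq s_k/s_{k+1}\le\frac12$. Let $\U_1,\dots,\U_m$ be independent, and let $\X\in\mathbb R^n$ have any joint distribution with them such that $\E\|\X\|^2\le nP$. Let $\Y_k=\X+s_k\Z_k$, where the standard Gaussian vector $\Z_k$ is independent of $(\U_1,\dots,\U_m,\X)$, and let $T_k=\sum_{i\ge k}I(\U_i;\Y_i)$. Then
\[
\sum_{k=1}^ms_ke^{T_k/n}\le c\,n^5\sqrt P\,(1+\varrho),\qquad\varrho\triangleq\sum_{k=1}^{m-1}\rho_k.
\]
\end{proposition}

We first deduce part~(b). The function $\Phi$ is continuous, convex and nondecreasing, and $\sqrt P$ is concave in $P$. By Jensen's inequality over $\msf Q$, it suffices to prove~\eqref{eq:converse} for schemes without TS. Define $\Sigma(s)=\sum_{k:\sigma_k\ge s}R_k$, so that
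\begin{equation}\label{eq:integral}
\Phi(\R)=\int_0^\infty(e^{\Sigma(s)}-1)\,ds.
\end{equation}
By data processing and~\eqref{eq:super}, $e^{\Sigma(s)}\le\sqrt{1+P/s^2}\le1+P/(2s^2)$. Hence the range $s\ge\sqrt P$ contributes at most $\sqrt P/2$ to~\eqref{eq:integral}.

Let $t_k$ be the largest number of the form $2^{-j}\sqrt P$, $j\in\{0,1,\dots\}$, that does not exceed $\sigma_k$. Let $s_1<\dots<s_m$ be the distinct values of the $t_k$, so $m\le K$. If $s\le\min\{\sqrt P,\sigma_K\}$ and $k$ is the first index with $\sigma_k\ge s$, then $s<2t_k$ and $\Sigma(s)\le\Sigma(t_k)$. Thus
\begin{equation}\label{eq:dyadic}
\Phi(\R)\le\tfrac12\sqrt P+2\sum_{i=1}^ms_ie^{\Sigma(s_i)}.
\end{equation}

Take any subsequence $(s_i')$ of $(s_i)$. Merge the symbols of the users with $s_i'\le\sigma_k<s_{i+1}'$ into one symbol, with no upper limit for the last group. The merged symbols are independent. By data processing and~\eqref{eq:super}, they satisfy $T_i\ge n\Sigma(s_i')$ at the noise levels $s_i'$. Hence Proposition~\ref{prop} bounds $\sum_is_i'e^{\Sigma(s_i')}$.

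We use this bound in two ways. For the whole sequence, $\varrho\le1+2\sum_k\sigma_k/\sigma_{k+1}$, because $t_{k+1}>\sigma_{k+1}/2$ unless $t_{k+1}=\sqrt P$. Alternatively, we split the indices into residue classes modulo $\lceil\log_2(2K)\rceil$. Consecutive ratios within a class are at most $1/(2K)$, so each class has $\varrho\le1$. Substituting the better of the two bounds into~\eqref{eq:dyadic} gives~\eqref{eq:converse}.

Finally, for $\beta\ge1$, replace every $\Sigma_k$ by $(\Sigma_k-\ln\beta)^+$. No rate increases, the rates fall by at most $\ln\beta$ in total, and $\Phi$ is divided by at least $\beta$. Hence
\begin{equation}\label{eq:scale}
\Delta(\mathcal A(\beta^2P),\mathcal A(P))\le\ln\beta,
\end{equation}
which gives the second claim of part~(b).

The rest of this section proves Proposition~\ref{prop}. Call a posterior distribution \emph{flat} if it is the prior conditioned on a set. We first show that if the posterior of $\U_k$ is nearly flat and slowly varying outside a fraction $\tau$ of the outputs, then user $k$ can only exploit input scales above $s_k/\tau$. We then show that, for independent symbols, these fractions cannot add up to a large number without a loss in rate.

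\subsection{Converse Analysis for One User}

For a positive probability density $r$ with respect to a probability measure $\pi$, we measure the departure from flatness by
\[
v(r)=\iint\min\Big\{1,\ln^2\frac{r(u)}{r(u')}\Big\}\,r(u)r(u')\,\pi(du)\pi(du').
\]
We have $v(r)<1$, since two i.i.d. real random variables are within $1/2$ of each other with positive probability. The next lemma bounds the Shtarkov sum~\cite{Shtarkov} of a sequence of densities. Its key feature is that the Hellinger distances are squared.

\begin{lemma}\label{lem:flat}
For positive probability densities $r_1,\dots,r_N$ with respect to $\pi$,
\[
\int\max_jr_j\,d\pi\le c\Big(1+\sum_{j=1}^Nv(r_j)+\sum_{j=1}^{N-1}\dH(r_j,r_{j+1})\Big).
\]
\end{lemma}

\begin{proof}
Write $v_j=v(r_j)$. By the definition of $v$, there is $b_j>0$ with $\int r_j\min\{1,\ln^2(r_j/b_j)\}d\pi\le v_j$. Let $A_j=\{|\ln(r_j/b_j)|<1\}$. Then $\int_{A_j^c}r_jd\pi\le v_j<1$, so $\pi(A_j)>0$, and we may define the flat density $f_j=\mathbf 1_{A_j}/\pi(A_j)$. Since $b_j\pi(A_j)\le e$,
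\begin{equation}\label{eq:dom}
r_j\le e^2f_j+r_j\mathbf 1_{A_j^c}.
\end{equation}
From $|1-e^{-x/2}|\le|x|$ for $|x|\le1$, we get $\|\sqrt{r_j}-\sqrt{b_j}\mathbf 1_{A_j}\|^2\le v_j$ in $L^2(\pi)$. Projecting onto the line through $\sqrt{f_j}$ gives $1-\langle\sqrt{r_j},\sqrt{f_j}\rangle^2\le v_j$, and hence $\dH(r_j,f_j)\le2v_j$.

For flat densities $f,f'$ on sets $A,A'$,
\[
\int(f'-f)^+d\pi=1-\frac{\pi(A\cap A')}{\max\{\pi(A),\pi(A')\}}
\le1-\frac{\pi(A\cap A')^2}{\pi(A)\pi(A')}
=1-\langle\sqrt f,\sqrt{f'}\rangle^2\le\dH(f,f').
\]
By $\max_jf_j\le f_1+\sum_j(f_{j+1}-f_j)^+$ and the triangle inequality in $L^2(\pi)$,
\[
\int\max_jf_j\,d\pi\le1+3\sum_{j<N}\big(2v_j+\dH(r_j,r_{j+1})+2v_{j+1}\big).
\]
Combining this with~\eqref{eq:dom} completes the proof.
\end{proof}

In the setting of Proposition~\ref{prop}, we couple the outputs so that $\Y_{k+1}$ is $\Y_k$ plus independent Gaussian noise. Then $(\U_1,\dots,\U_m)\to\X\to\Y_1\to\dots\to\Y_m$ is a Markov chain. Let $\pi_k$ be the law of $\U_k$. The posterior of $\U_k$ given $\Y_k=y$ has the positive density
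\[
r_{k,y}(u)=p_{\Y_k|\U_k}(y|u)/p_{\Y_k}(y)
\]
with respect to $\pi_k$. Define
\begin{align*}
\V_k&=v(r_{k,\Y_k}),&\bar\V_k&=\E[\V_k|\Y_{k+1}],\\
\psi_k&=h(\Y_{k+1})-h(\Y_k),&\eta_k&=I(\U_k;\Y_{k-1})-I(\U_k;\Y_k).
\end{align*}
All four quantities are nonnegative. The entropies and mutual informations below are finite because of the power constraint and the Gaussian noise.

\begin{lemma}\label{lem:one}
For $2\le k\le m-1$, there is a random variable $\W_k\ge0$ with $\E\W_k\le3(\eta_k+\psi_{k-1}+\psi_k)$ such that
\[
\frac1nI(\U_k;\Y_k|\Y_{k+1})\le\E\ln\Big(1+\frac{\bar\V_k+\W_k}{\rho_k}\Big)+\psi_k+c.
\]
\end{lemma}

\begin{proof}
Write $\U,\Y,\hat\Y,s,\pi,r_y$ for $\U_k,\Y_k,\Y_{k+1},s_k,\pi_k,r_{k,y}$. Let $\lambda^2=s_{k+1}^2-s_k^2$, so that $\lambda/s\le1/\rho_k$. For each coordinate $i\le n$, define
\[
\tau_i(y)=v(r_y)+\dH(r_y,r_{y+s\boldsymbol e_i})\in[0,3].
\]

\emph{Step 1: Variation of the posterior.} Let $q_y=\sqrt{p_{\Y|\U}(y|\cdot)}\in L^2(\pi)$. Then $\|q_y\|^2=p_\Y(y)$ and $\sqrt{r_y}=q_y/\|q_y\|$. The triangle inequality gives $\|q_y\|\,\|\sqrt{r_y}-\sqrt{r_{y'}}\|\le2\|q_y-q_{y'}\|$. Hence, by the Cauchy--Schwarz inequality,
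\[
\sum_i\E\dH(r_\Y,r_{\Y+s\boldsymbol e_i})\le4\sum_i\int\|q_y-q_{y+s\boldsymbol e_i}\|^2dy\le4s^2\sum_i\int\|\partial_iq_y\|^2dy=s^2J(\Y|\U),
\]
where $J$ is the Fisher information. Lemma~\ref{lem:debruijn} in Appendix~A, applied given $\U$, yields
\[
\eta_k+\psi_{k-1}=h(\Y_k|\U)-h(\Y_{k-1}|\U)\ge\tfrac12(s_k^2-s_{k-1}^2)J(\Y|\U)\ge\tfrac38s^2J(\Y|\U).
\]
Therefore
\begin{equation}\label{eq:grad}
\sum_i\E\dH(r_\Y,r_{\Y+s\boldsymbol e_i})\le3(\eta_k+\psi_{k-1}).
\end{equation}

\emph{Step 2: One coordinate.} Fix $i$, and let $\msf O_i$ consist of $\hat\Y$ and all coordinates of $\Y$ other than $\Y^{(i)}$. Let $\Theta$ be the fractional part of $\Y^{(i)}/s$, and let $\msf G=\lceil|\Y^{(i)}-\hat\Y^{(i)}|/\lambda\rceil$. Since $\msf G$ is the rounded modulus of a standard Gaussian variable, $H(\msf G)$ and $\E\msf G^2$ are absolute constants.

Given $(\U,\X,\msf O_i)$, the variable $\Y^{(i)}/s$ is Gaussian with variance $1-\rho_k^2\ge3/4$. The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. Thus the conditional density of $\Theta$ is at most $2$, and this remains true given only $(\U,\msf O_i)$ or only $\msf O_i$. In particular, $I(\U;\Theta|\msf O_i)\le\ln2$.

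The pair $(\msf O_i,\Theta)$ determines the grid $\mathcal L=\Y+s\mathbb Z\boldsymbol e_i$. Given also $\msf G$, the vector $\Y$ lies in the finite set of consecutive grid points
\[
\mathcal P=\{y\in\mathcal L:\ |y^{(i)}-\hat\Y^{(i)}|\le\msf G\lambda\}.
\]
The posterior density of $\U$ given $(\Y,\hat\Y)$ is $r_\Y$. Its divergence from the density proportional to $\max_{y\in\mathcal P}r_y$ is at most $\ln\int\max_{y\in\mathcal P}r_y\,d\pi$. Mutual information is at most the average divergence of the posterior from any fixed distribution. The chain rule and Lemma~\ref{lem:flat} therefore give
\[
I(\U;\Y^{(i)}|\msf O_i)\le\ln2+H(\msf G)+\E\ln\int\max_{y\in\mathcal P}r_y\,d\pi\le c+\E\ln\Big(1+\sum_{y\in\mathcal P}\tau_i(y)\Big).
\]
Let $\phi$ be the $\mathcal N(0,\lambda^2)$ density and $\msf F_i=s\sum_{y\in\mathcal L}\phi(y^{(i)}-\hat\Y^{(i)})\tau_i(y)$. Then $\sum_{y\in\mathcal P}\tau_i(y)\le c\,e^{\msf G^2/2}\msf F_i/\rho_k$. By Jensen's inequality,
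\begin{equation}\label{eq:coord}
I(\U;\Y^{(i)}|\msf O_i)\le c+\E\ln\big(1+\E[\msf F_i|\hat\Y]/\rho_k\big).
\end{equation}

\emph{Step 3: From the grid to the output distribution.} Let $\nu$ be the law of $\Y$ given $\hat\Y$, and let $\msf D=D(\nu\|\mathcal N(\hat\Y,\lambda^2I_n))$. With $h_0$ denoting the differential entropy of $\mathcal N(0,\lambda^2)$,
\begin{equation}\label{eq:ED}
\E\msf D=nh_0-h(\Y|\hat\Y)=\psi_k.
\end{equation}
Let $\nu_i$ be obtained from $\nu$ by replacing the $i$th coordinate with an independent $\mathcal N(\hat\Y^{(i)},\lambda^2)$ variable. The chain rule for divergence gives $\dH(\nu,\nu_i)\le D(\nu\|\nu_i)\le\msf D$. We use the bound on the density of $\Theta$, followed by $b\le2a+2(\sqrt a-\sqrt b)^2$ and $\tau_i\le3$, to obtain
\begin{equation}\label{eq:F}
\E[\msf F_i|\hat\Y]\le2\int\tau_i\,d\nu_i\le4\big(\E[\tau_i(\Y)|\hat\Y]+3\msf D\big).
\end{equation}

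\emph{Step 4: All coordinates.} Given $\hat\Y$, any $n-1$ coordinates of $\Y$ have conditional entropy at most $(n-1)h_0$. So~\eqref{eq:ED} gives $h(\Y^{(i)}|\msf O_i)\ge h_0-\psi_k$. Also, $h(\Y|\U,\hat\Y)\ge\sum_ih(\Y^{(i)}|\U,\msf O_i)$. Hence
\[
I(\U;\Y|\hat\Y)\le\sum_iI(\U;\Y^{(i)}|\msf O_i)+(n-1)\psi_k.
\]
Substitute~\eqref{eq:coord} and~\eqref{eq:F}, divide by $n$, and use the concavity of the logarithm. This proves the lemma with
\[
\W_k=3\msf D+\frac1n\sum_i\E\big[\dH(r_\Y,r_{\Y+s\boldsymbol e_i})\,\big|\,\hat\Y\big],
\]
whose mean is bounded by~\eqref{eq:grad} and~\eqref{eq:ED}.
\end{proof}

\subsection{Converse Analysis Across Users}

We now bound the sums over $k$ of the quantities in Lemma~\ref{lem:one}. Write $\U_{\ge k}=(\U_k,\dots,\U_m)$. For $k\le m-1$, define
\begin{align}
M_k&=\tfrac n2\ln(1+P/s_{k+1}^2)-I(\U_k;\Y_{k+1})-T_{k+1},\label{eq:M}\\
L_k&=I(\U_{\ge k};\Y_{k+1})-I(\U_k;\Y_{k+1})-T_{k+1}.\notag
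\end{align}
Here $M_k$ is the part of the capacity of receiver $k+1$ that users $k,\dots,m$ leave unused. By~\eqref{eq:super} and data processing, $0\le L_k\le M_k$.

\begin{lemma}\label{lem:sum}
For $1\le j<l\le m-1$,
\begin{gather}
\sum_{k=j+1}^{m-1}\psi_k\le M_j+n,\qquad\sum_{k=j+2}^m\eta_k\le M_j,\label{eq:budget}\\
\E\ln\Big(1+\sum_{j<k<l}\bar\V_k\Big)\le2(L_j-L_l)+2\ln(M_j+n)+c.\label{eq:V}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: Proof of~\eqref{eq:budget}.} We have $I(\X;\Y_{j+1})\ge I(\U_j;\Y_{j+1})+T_{j+1}$. By~\eqref{eq:M}, $h(\Y_{j+1})$ is therefore at least the entropy of $\mathcal N(0,PI_n)$ minus $M_j$. Since $s_m^2\le P$, $h(\Y_m)$ is at most the entropy of $\mathcal N(0,2PI_n)$. The first sum equals $h(\Y_m)-h(\Y_{j+1})$, so the first bound follows. Next, by the Markov property and~\eqref{eq:super},
\[
\eta_k=I(\U_k;\Y_{k-1}|\Y_k)\le I(\U_{\ge k};\Y_{k-1}|\Y_k)\le I(\U_{\ge k-1};\Y_{k-1})-I(\U_{\ge k};\Y_k)-I(\U_{k-1};\Y_{k-1}).
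\]
Summing over $k\ge j+2$ gives $I(\U_{\ge j+1};\Y_{j+1})-T_{j+1}$, which is at most $L_j\le M_j$.

\emph{Step 2: The sum of the information densities is concentrated.} Let $\boldsymbol\Y=(\Y_{j+1},\dots,\Y_m)$, and let $r'_y$ be the density of $\U_j$ given $\Y_{j+1}=y$ with respect to $\pi_j$. Let $p_{\max}$ be the maximum of the $\mathcal N(0,s_{j+1}^2I_n)$ density. Define
\[
\msf S=\ln r'_{\Y_{j+1}}(\U_j)+\sum_{k>j}\ln r_{k,\Y_k}(\U_k),\qquad
\msf S^\ast=\ln\frac{p_{\max}}{p_{\Y_{j+1}}(\Y_{j+1})}.
\]
Let $\mathbb P$ be the joint law of $(\U_{\ge j},\boldsymbol\Y)$. Its density with respect to the product of the laws of $\U_{\ge j}$ and $\boldsymbol\Y$ is $p(\Y_{j+1}|\U_{\ge j})/p(\Y_{j+1})\le e^{\msf S^\ast}$. Under that product law, $e^{\msf S}$ has mean one because the symbols are independent. Hence $\E e^{\msf S-\msf S^\ast}\le1$, and $x^+\le e^{x-1}$ gives $\E(\msf S-\msf S^\ast)^+\le1/e$.

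The Gaussian bound on $h(\Y_{j+1})$ gives $\E\msf S^\ast\le\frac n2\ln(1+P/s_{j+1}^2)+\frac n2$. Thus $\E(\msf S^\ast-\msf S)\le M_j+n/2$ by~\eqref{eq:M}, and
\begin{equation}\label{eq:conc}
\E|\msf S-\msf S^\ast|\le M_j+\frac n2+\frac2e\le\omega,\qquad\omega\triangleq2(M_j+n).
\end{equation}

\emph{Step 3: Comparison with independent posteriors.} Define a second law $\mathbb Q$ as follows. The pair $(\boldsymbol\Y,\U_{\ge l})$ has the same law as under $\mathbb P$. Given this pair, $\U_j,\dots,\U_{l-1}$ are independent, with density $r'_{\Y_{j+1}}$ for $\U_j$ and $r_{k,\Y_k}$ for the other $\U_k$. Then
\begin{align}
D(\mathbb P\|\mathbb Q)&=I(\U_j,\dots,\U_{l-1};\boldsymbol\Y,\U_{\ge l})-I(\U_j;\Y_{j+1})-(T_{j+1}-T_l)\notag\\
&=L_j-\big(I(\U_{\ge l};\Y_{j+1})-T_l\big)\le L_j-L_l.\label{eq:KL}
\end{align}
The last step holds because, by data processing,
\[
I(\U_{\ge l};\Y_{j+1})-T_l\ge I(\U_{\ge l};\Y_l)-T_l=I(\U_{\ge l+1};\Y_l|\U_l)-T_{l+1}\ge I(\U_{\ge l+1};\Y_{l+1}|\U_l)-T_{l+1}=L_l.
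\]

Let $\V=\sum_{j<k<l}\V_k$, which is a function of $\boldsymbol\Y$. Under $\mathbb Q$ and given $(\boldsymbol\Y,\U_{\ge l})$, the difference $\msf S-\msf S^\ast$ is a constant plus a sum of independent terms. For $j<k<l$, the term $\ln r_{k,\Y_k}(\U_k)$ contributes exactly $\V_k$ to the sum in Esseen's inequality (Lemma~\ref{lem:esseen} in Appendix~A). Hence $\msf S-\msf S^\ast$ falls in any unit interval with conditional probability at most $c(1+\V)^{-1/2}$. Summing over unit intervals gives
\[
\E_{\mathbb Q}\big[\sqrt{1+\V}\,e^{-|\msf S-\msf S^\ast|/\omega}\big]\le c\,\omega.
\]
We apply the variational inequality $\E_{\mathbb P}\ln\msf F\le D(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}\msf F$ to the variable in brackets. With~\eqref{eq:conc} and~\eqref{eq:KL}, it gives
\begin{equation}\label{eq:V0}
\tfrac12\E\ln(1+\V)\le1+L_j-L_l+\ln(c\,\omega).
\end{equation}

\emph{Step 4: Conditional means.} Let $\bar\V=\sum_{j<k<l}\bar\V_k$. By the Markov property and $e^{-x}\le1-x/2$ on $[0,1]$,
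\[
\E[e^{-\V_k}|\Y_{k+1},\dots,\Y_m]\le e^{-\bar\V_k/2}.
\]
Applying this for $k=j+1,j+2,\dots$ in turn gives $\E e^{\bar\V/2-\V}\le1$. Hence $\msf A=(\bar\V/2-\V)^+$ has mean at most one. Since $1+\bar\V\le2(1+\V)(1+\msf A)$, we get $\E\ln(1+\bar\V)\le\E\ln(1+\V)+\ln4$. Together with~\eqref{eq:V0}, this proves~\eqref{eq:V}.
\end{proof}

\subsection{Proof of Proposition 1}

The term $k=m$ is at most $\sqrt{s_m^2+P}\le\sqrt{2P}$. For $k\le m-1$, let
\[
x_k=\rho_k\exp\big(\tfrac1nI(\U_k;\Y_k|\Y_{k+1})\big).
\]
We have $x_k\le1$, since $I(\U_k;\Y_k|\Y_{k+1})\le I(\X;\Y_k|\Y_{k+1})=n\ln(1/\rho_k)-\psi_k$. By~\eqref{eq:M},
\begin{equation}\label{eq:term}
s_ke^{T_k/n}=\sqrt{s_{k+1}^2+P}\;x_ke^{-M_k/n}\le\sqrt{2P}\,x_ke^{-M_k/n}.
\end{equation}

Write $\GM[\msf F]=\exp(\E\ln\msf F)$ for the geometric mean. It is superadditive, because Jensen's inequality gives $\GM[\msf F_k]/\GM[\sum_i\msf F_i]\le\E[\msf F_k/\sum_i\msf F_i]$. Using Lemma~\ref{lem:one} when $\psi_k\le1$ and $x_k\le1$ otherwise, we obtain
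\begin{equation}\label{eq:x}
x_k\le\psi_k+c\,\GM[\rho_k+\bar\V_k+\W_k],\qquad2\le k\le m-1.
\end{equation}

For integers $0\le b\le a$, let $\mathcal K_{a,b}=\{k\le m-1:\lfloor M_k\rfloor=a,\ \lfloor L_k\rfloor=b\}$. These sets partition $\{1,\dots,m-1\}$. We claim that
\begin{equation}\label{eq:class}
\sum_{k\in\mathcal K_{a,b}}x_k\le c\,(a+n)^3(1+\varrho).
\end{equation}
This is clear if the set has at most three elements. Otherwise, let $j$ and $l$ be its smallest and largest elements, so that $M_j<a+1$ and $L_j-L_l<1$. Let $\bar\V=\sum_{j<k<l}\bar\V_k$ and $\W=\sum_{k=j+2}^{l-1}\W_k$. We bound $x_j$, $x_{j+1}$ and $x_l$ by one and apply~\eqref{eq:x} to the indices in between:
\[
\sum_{k\in\mathcal K_{a,b}}x_k\le3+\sum_{k=j+2}^{l-1}\psi_k+c\,\GM[\varrho+\bar\V+\W]
\le3+M_j+n+c\,\GM[1+\bar\V]\,(1+\varrho+\E\W).
\]
The second step uses~\eqref{eq:budget} and $\varrho+\bar\V+\W\le(1+\bar\V)(1+\varrho+\W)$. By Lemmas~\ref{lem:one} and~\ref{lem:sum}, $\E\W\le9(M_j+n)$ and $\GM[1+\bar\V]\le c(M_j+n)^2$. This proves~\eqref{eq:class}.

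There are $a+1$ values of $b$ for each $a$. Hence~\eqref{eq:term} and~\eqref{eq:class} give
\[
\sum_{k=1}^ms_ke^{T_k/n}\le\sqrt{2P}+c\sqrt P\,(1+\varrho)\sum_{a\ge0}(a+n)^4e^{-a/n}\le c\,n^5\sqrt P\,(1+\varrho).
\]
This completes the proofs of Proposition~\ref{prop} and Theorem~\ref{thm:region}.\hfill$\blacksquare$

\section{Proof of Theorem 2}

\subsection{Gap Analysis for PAM}

Let $\R\in\mathcal C(P)$. We have $(\sigma_k-\sigma_{k-1})^2\le\sigma_k^2-\sigma_{k-1}^2$ and $(e^x-1)^2\le e^{2x}-1$ for $x\ge0$. The Cauchy--Schwarz inequality and~\eqref{eq:C} then give $\Phi(\R)\le\sqrt{KP}$.

For the second bound, write~\eqref{eq:C} as $\int_0^\infty2s(e^{2\Sigma(s)}-1)ds\le P$. Since $\Sigma(s)$ is nonincreasing, $e^{2\Sigma(s)}\le1+P/s^2$. In~\eqref{eq:integral}, the range $s\le\sigma_1$ thus contributes $\sigma_1(e^{\Sigma_1}-1)\le\sqrt P$, and the range $s\ge\sqrt P$ contributes at most $\sqrt P/2$. If $\sigma_1<\sqrt P$, the Cauchy--Schwarz inequality bounds the remainder by
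\[
\Big(P\int_{\sigma_1}^{\sqrt P}\frac{ds}{2s}\Big)^{1/2}=\tfrac12\sqrt{P\ln\SNR_1}.
\]
The gap in part~(a) now follows from~\eqref{eq:scale}, Theorem~\ref{thm:region}(a) and the triangle inequality.

Suppose next that $\sigma_K\le\sqrt P$, and let $P'=4e^{2\Delta_0}KP$. Take $\boldsymbol\mu\in[0,1]^K$ with $\mu_k=1$ for some $k$. Then
\[
\Phi(\R+\Delta_0\boldsymbol e_k)\le e^{\Delta_0}(\Phi(\R)+\sigma_K)\le\sqrt{P'}.
\]
Applying~\eqref{eq:weighted} to this vector at power $P'$ gives $\R'\in\RP(P')$ with $\boldsymbol\mu\cdot\R'\ge\boldsymbol\mu\cdot\R$. By scaling, such an $\R'$ exists for every $\boldsymbol\mu\in[0,1]^K$. By~\eqref{eq:minimax} at power $P'$, some point of $\RP(P')$ dominates $\R$, so $\R\in\RP(P')$.

\subsection{Gap Analysis for Arbitrary Inputs}

For the channel in part~(b), $\kappa\le2$ and $\sigma_k-\sigma_{k-1}\ge\sigma_k/2$. Let
\[
\R^\ast=(\ln K,\dots,\ln K,\tfrac12\ln K).
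\]
Its partial sums satisfy $\sigma_ke^{\Sigma_k^\ast}=\sqrt{P/K}$ for every $k$, so $\R^\ast\in\mathcal C(P)$ by~\eqref{eq:C}. Take any $\R\in\mathcal R_n(\gamma P)$ and let $\delta=\sum_k(R_k^\ast-R_k)^+$. Then $\Sigma_k\ge\Sigma_k^\ast-\delta$ for all $k$. By~\eqref{eq:converse} and $\sigma_K\le\sqrt P$,
\[
\tfrac12\sqrt{KP}\,e^{-\delta}\le\sum_k(\sigma_k-\sigma_{k-1})e^{\Sigma_k}=\Phi(\R)+\sigma_K\le c\,n^5\sqrt{\gamma P}.
\]
Taking logarithms proves part~(b).\hfill$\blacksquare$

Since $\RP\subseteq\mathcal R_n$, parts~(i) and~(iii) of Corollary~\ref{cor} and the upper bound in part~(ii) follow directly from Theorem~\ref{thm:gap}. For the lower bound in part~(ii), note that the channel above has $\SNR_1=K^{2K}$. The largest $K$ with $K^{2K}\le S$ satisfies $\ln K=(1+o(1))\ln\ln S$.

\section{Conclusion}

We proved a converse for i.i.d. signaling with TIN on the $K$-user scalar GBC that holds for all input distributions and symbol mappings. For constellations of fixed dimension with TS, it identifies the rate region of every channel to within a total of $\log_2\log_2(2K)+O(1)$ bits. It also shows that the worst-case total gap to capacity is $\frac12\log_2K+O(1)$ bits, which uniform PAM attains. The unbounded part of the loss therefore belongs to the architecture and cannot be removed by constellation design in a fixed dimension. It remains open whether the $\log\log K$ term is needed, and what the exact dimension required for a bounded total gap is.

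\section*{Appendix A}

We use the following two published results.

\begin{lemma}[Esseen~\cite{Esseen}; see also Chapter III of~\cite{Petrov}]\label{lem:esseen}
Let $\xi_1,\dots,\xi_N$ be independent real random variables, and let $\xi_i'$ be an independent copy of $\xi_i$. Then
\[
\sup_x\Pr\Big\{x\le\sum_i\xi_i\le x+1\Big\}\le c\Big(1+\sum_i\E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2}.
\]
\end{lemma}

The inequality is usually stated without the leading $1$ in the parentheses. Adding it only changes $c$, because the left-hand side is at most one.

\begin{lemma}[de Bruijn's identity; see~\cite{Stam,DCT}]\label{lem:debruijn}
Let $\X\in\mathbb R^n$ have a finite second moment, and let $\Z$ be an independent standard Gaussian vector. For $t>0$, let $p_t$ be the density of $\X+\sqrt t\Z$ and $J_t=\int\|\nabla p_t\|^2/p_t$. Then $J_t$ is nonincreasing in $t$, and $\frac d{dt}h(\X+\sqrt t\Z)=\frac12J_t$.
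\end{lemma}

\section*{Appendix B}

We show by a standard random coding argument that $\Delta(\mathcal C(P),\mathcal R_n(P))\le K(K+1)/\sqrt n$ on every channel. Let $\R$ be given by~\eqref{eq:sic}. Let $\msf Q$ consist of $K$ independent constellations, where the $k$th has $\lceil e^{nR_k}\rceil$ points drawn i.i.d. from $\mathcal N(0,P_kI_n)$. Each $\U_k$ is a uniform index, and $\X$ is the sum of the selected points. By the chain rule and degradedness,
\[
H(\U_k|\Y_k,\msf Q)\le\sum_{i\ge k}H(\U_i|\Y_i,\U_{i+1},\dots,\U_K,\msf Q).
\]

In the $i$th term, subtract the known points from $\Y_i$ and keep only this difference and the $i$th constellation in the conditioning. This can only increase the entropy, and it leaves a point-to-point Gaussian channel. Its information density $\imath$ has mean $nR_i$ and variance at most $n$. Applying Jensen's inequality to the unselected points, as in~\cite{Yassaee}, bounds the term by
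\[
\E\ln\big(1+e^{nR_i-\imath}\big)\le\ln2+\E(nR_i-\imath)^+\le\ln2+\tfrac12\sqrt n\le2\sqrt n.
\]
Thus $\frac1nI(\U_k;\Y_k|\msf Q)\ge R_k-2(K-k+1)/\sqrt n$. Summing over $k$ proves the claim.

\end{document}
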